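# THE EXACT MINIMAX ERROR OF TAIL EXTRAPOLATION UNDER A SLOWLY VARYING REMAINDER

Claude

*Autonomous unpublished manuscript*

We consider the estimation, in relative error, of tail probabilities of order $1/n$ or smaller from $n$ independent observations of a continuous distribution. The tail is constrained by a bound on the Kolmogorov distance from each excess distribution to the generalised Pareto family. When this bound is slowly varying, the limiting shape is nonnegative and uniformly consistent estimation is possible, we find the asymptotic minimax error with its exact constant. The maximum-likelihood generalised Pareto fit attains it. At smooth distributions with a regular remainder, every estimator attaining it agrees with that fit to first order. Under further conditions, met in the normal, lognormal, gamma and Weibull cases, the threshold may be chosen from the data at no asymptotic cost. With Pickands' estimator this extends to dependent data whose exceedance counts have variance of the order of their mean. For bounds decreasing no faster than a power, and any limiting shape above $-\frac12$, we determine the minimax order and exactly how far uniformly consistent extrapolation is possible.

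*Key words and phrases.* Extreme value theory, generalised Pareto distribution, minimax risk, penultimate approximation, threshold selection.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a continuous distribution function $F$, and suppose that $1-F(x)$ is wanted at a level which few or none of them have reached. Write $F_u(y)=P\{X-u\le y\mid X>u\}$, and let

$$G(y;\sigma,\xi)=1-(1+\xi y/\sigma)_+^{-1/\xi}$$

be the generalised Pareto distribution (GPD), which is exponential for $\xi=0$. Taking $u$ to be the $1-e^{-t}$ quantile of $F$, put

$$d_F(t)=\inf_{\sigma,\xi}\ \sup_{y\ge0}|F_u(y)-G(y;\sigma,\xi)|.\tag{1.1}$$

If $F$ is in a domain of attraction of extreme value theory, then $d_F(t)\to0$ [Balkema and de Haan (1974), Pickands (1975)]. This leads to the threshold method. One takes $u$ to be the $N$th largest observation, fits the GPD to the excesses, and sets

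$$1-\hat F(x)=n^{-1}N\{1-G(x-u;\hat\sigma,\hat\xi)\}.\tag{1.2}$$

Smith (1987a), whose $k$ is our $-\xi$, developed the theory of (1.2) with maximum-likelihood fitting. He left two problems open.

PROBLEM 1. *Optimality among all procedures.* The known results mostly concern the extreme value index rather than the tail itself. Hall and Welsh (1984) found the best rate under a power remainder. Drees (1998) treated general remainders. For a positive index and a slowly varying remainder he obtained a sharp bound, attained by Hill's estimator, and this is the closest precedent for our work. Drees (2001) bounded the minimax risk under a power remainder, and Novak (2014) gave lower bounds for heavy-tailed quantiles within the range of the data.

Less is known beyond the data. The limit theorems in de Haan and Ferreira (2006), Sections 4.3 and 4.4, exclude slowly varying remainders unless the index is negative. Smith's results for the Gumbel domain stop a bounded number of scale units above the threshold. Thus neither covers extrapolation for the normal, lognormal, gamma or Weibull distributions. The extrapolation errors of particular methods have been studied [de Valk (2016), Albert, Dutfoy and Girard (2020)], but we know of no exact bound for all estimators.

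PROBLEM 2. *Choice of threshold.* Belzile and Davison (2026) review the many proposals. Rules with guarantees for the index of a heavy tail include those of Hall and Welsh (1985), Drees and Kaufmann (1998), Grama and Spokoiny (2008), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025). Under power remainders, adaptation must cost a power of $\log\log n$ [Carpentier and Kim (2015)]. Ferreira, de Haan and Peng (2003) treat quantiles under power-type second-order conditions.

Our approach is to assume a bound $d_F(t)\le\varepsilon(t)$, with no density and no second-order expansion. Define $t_n$ by $ne^{-t_n}\varepsilon^2(t_n)=1$, and suppose the shape of $F$ at that level tends to $\gamma>-\frac12$. The error at exceedance probability $p_n\le1/n$ is governed by

$$R_n=\frac1{\kappa(\gamma)}\int_{t_n}^{T_n}w_2(T_n-t)\,\varepsilon(t)\,dt,\qquad T_n=-\log p_n.\tag{1.3}$$

Here $w_2$ is an elementary function of the shape, equal to $s^2/2$ at shape 0, and $\kappa(\gamma)$ is a Chebyshev approximation constant.

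Suppose first that $\varepsilon(\log x)$ is slowly varying, $\gamma\ge0$ and $R_n\to0$. We show that the minimax relative error is $\{1+o(1)\}R_n$ and that Smith's estimator attains it. At smooth distributions with a regular remainder, all estimators attaining it agree to first order (Theorem 2.1). Under a further condition on $\varepsilon$ and the shape, the bound is attained with a data-driven threshold (Theorem 6.1). For any $\gamma>-\frac12$, and $\varepsilon(\log x)$ decreasing no faster than a power, uniformly consistent estimation is possible if and only if $R_n\to0$. In that generality we obtain the minimax order but not the constant (Theorem 2.2).

Section 2 states the main results. Section 3 contains the inequality on which they rest, and Sections 4 and 5 give the upper and lower bounds. Section 6 deals with the threshold and with dependence. Examples and concluding remarks follow in Sections 7 and 8. Elementary facts, numbered (A.1)–(A.6), are in the Appendix.

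## 2. The minimax error

Let $\Lambda=-\log(1-F)$ and $q(t)=\inf\{x:\Lambda(x)\ge t\}$, so that $\Lambda(q(t))=t$. With $h=\log2$, define the *local shape*

$$\gamma_F(t)=\log_2\frac{q(t+2h)-q(t+h)}{q(t+h)-q(t)}.$$

Put

$$g_\xi(s)=\int_0^se^{\xi r}dr,\qquad w_0(s;\xi)=e^{-\xi s},\qquad w_k(s;\xi)=\int_0^sw_{k-1}(r;\xi)\,dr,$$

$$\kappa=\kappa(\gamma)=\min_{\alpha_1,\alpha_2}\ \sup_{s\ge0}\ e^{-s}|w_3(s;\gamma)-\alpha_1w_1(s;\gamma)-\alpha_2w_2(s;\gamma)|.\tag{2.1}$$

The $w_k$ are linearly independent, so $\kappa>0$. Numerically $\kappa(0)\approx0.051$.

An *envelope* is a continuous nonincreasing function $\varepsilon:[0,\infty)\to(0,1]$ with $\varepsilon(t)\to0$ and $\inf_t\varepsilon(t+1)/\varepsilon(t)>0$. It is *slow* if $\varepsilon(t+1)/\varepsilon(t)\to1$. Let $\mathcal C(\varepsilon)$ be the class of continuous $F$ with $d_F\le\varepsilon$. Every continuous $F$ in a domain of attraction belongs to $\mathcal C(\varepsilon)$ for some slow envelope.

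With $t_n$ and $T_n$ as in Section 1, write

$$\varepsilon_n=\varepsilon(t_n),\qquad N_n=ne^{-t_n}=\varepsilon_n^{-2},\qquad z_n=T_n-t_n\ge\log N_n.$$

Throughout, $0<p_n\le1/n$, $\gamma_n\to\gamma>-\frac12$, and $\delta_n\ge0$ satisfies $\delta_nz_n\to0$. The class and the loss are

$$\mathcal F_n=\{F\in\mathcal C(\varepsilon):|\gamma_F(t_n)-\gamma_n|\le\delta_n\},$$

$$L_n(\hat F,F)=\sup\left\{\left|\log\frac{1-\hat F(x)}{1-F(x)}\right|:p_n\le1-F(x)\le\frac2n\right\}.$$

In (1.3), $w_2$ means $w_2(\cdot\,;\gamma_n)$. The restriction on the shape serves only to make $R_n$ common to the class, and our estimators do not use $\gamma_n$.

The sampling error will be of order $S_n=\varepsilon_nw_2(z_n;\gamma_n)$. By (A.2) and (A.3),

$$\varepsilon_nz_n=O(S_n),\qquad S_n=O(R_n),\qquad\int_{t_n}^{T_n}(T_n-t)\varepsilon(t)\,dt=O(R_n).\tag{2.2}$$

If $\varepsilon$ is slow and $\gamma\ge0$, then restricting (1.3) to $[t_n,t_n+m]$ and using (A.3) gives $\liminf R_n/S_n\ge m/\kappa$ for every $m$. Hence

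$$S_n=o(R_n)\qquad(\varepsilon\text{ slow},\ \gamma\ge0).\tag{2.3}$$

A *curve* with shape $\xi(Q)=\xi$ is a function $Q=A+Bg_\xi$ with $B>0$. We identify it with the tail estimate $1-\hat F(x)=\exp\{-Q^{-1}(x)\}$. Thus (1.2) is the curve of shape $\hat\xi$ with value $u$ and slope $\hat\sigma$ at $\log(n/N)$. Curves are compared by

$$\Delta_t(P,Q)=\max\left\{\frac{|P(t)-Q(t)|}{Q'(t)},\ \left|\log\frac{P'(t)}{Q'(t)}\right|,\ |\xi(P)-\xi(Q)|\right\}.$$

Let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the order statistics and $\tau_j=\log(n/2^j)$. We use two estimators of the form (1.2), with $N=2^j$.

- *Pickands' curve* $P_j$ passes through $(\tau_i,X_{(2^i)})$ for $i=j,j-1,j-2$.
- The *likelihood curve* $\hat Q_j$ uses a local maximum of the GPD likelihood of the $2^j-1$ excesses. We take the one nearest to $P_j$ in $\Delta_{\tau_j}$, and put $\hat Q_j=P_j$ if there is no unique such point.

Let $j_n$ be the largest $j$ with $\tau_j\ge t_n+1$, so that $N_n/(2e)<2^{j_n}\le N_n/e$.

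Finally, call a continuous $F_0$ *regular* if $\sup_td_{F_0}(t)/\varepsilon(t)<1$, if its quantile function $q_0$ is eventually $C^3$ with $q_0'>0$, and if $\xi_0=q_0''/q_0'$ satisfies

$$\xi_0(t)\to\gamma,\qquad\kappa\,\xi_0'(t)/\varepsilon(t)\to\theta\in(-1,1).$$

In terms of the reciprocal hazard function $\phi$, we have $\xi_0=\phi'$ and $\xi_0'=\phi\phi''$, evaluated at $q_0(t)$.

THEOREM 2.1. *Suppose $\varepsilon$ is slow, $\gamma\ge0$ and $R_n\to0$.*

(a) *With the infimum taken over all estimators,*

$$\lim_{n\to\infty}\ \inf_{\hat F}\ \sup_{F\in\mathcal F_n}E_F\min\{L_n(\hat F,F)/R_n,\,2\}=1.$$

*Moreover, every estimator has $\liminf_n\sup_{\mathcal F_n}P_F\{L_n>(1-\eta)R_n\}\ge\frac12$ for each $\eta>0$.*

(b) *Both $\hat Q_{j_n}$ and $P_{j_n}$ satisfy*

$$\sup_{F\in\mathcal F_n}P_F\{L_n>(1+\eta)R_n\}\to0\quad\text{for each }\eta>0.\tag{2.4}$$

(c) *Let $F_0$ be regular, $\gamma_n=\gamma_{F_0}(t_n)$, and $1-F_0(x_n)=e^cp_n$ with $0<c<h$. Then every estimator satisfying* (2.4) *has, under $F_0$,*

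$$\log\frac{1-\hat F(x_n)}{1-F_0(x_n)}=-\theta R_n+o_p(R_n).$$

*In particular, its logarithm at $x_n$ differs from that of the likelihood estimate by $o_p(R_n)$.*

THEOREM 2.2. *Let $\varepsilon$ be any envelope and $\gamma>-\frac12$. There is an estimator with $L_n\to_p0$ uniformly over $\mathcal F_n$ if and only if $R_n\to0$. In that case $P_{j_n}$ has $L_n=O_p(R_n)$ uniformly, and there is $c_0>0$ such that every estimator has $\liminf_n\sup_{\mathcal F_n}P_F\{L_n\ge c_0R_n\}\ge\frac14$.*

The idea behind these results is as follows. For smooth $F$, a drift of the shape at a nearly constant rate $\xi'$ produces an approximation error $\kappa|\xi'|$. So the class permits drift of either sign at rate $\varepsilon/\kappa$. Beyond $t_n$ the data cannot reveal this drift, and $R_n$ is its accumulated effect. The main task is to show that no distribution in the class, however rough, accumulates more.

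To obtain uniformity we argue along an arbitrary sequence $F=F_n\in\mathcal F_n$. The letter $C$ denotes constants not depending on $n$.

## 3. The extrapolation inequality

The functions in (2.1) are continuous on $[0,\infty]$ and vanish at both ends. We use the characterisation of best uniform approximation from a two-dimensional space [Cheney (1966), Chapter 3]. It gives a signed measure of total variation 1, carried by at most three extremal points, which annihilates the space and whose integral of the approximated function is the distance. Hence there are at most three points $s_i\in(0,\infty)$, and weights $c_i$, such that at shape $\gamma$

$$\sum c_iw_1(s_i)=\sum c_iw_2(s_i)=0,\qquad\sum c_iw_3(s_i)=1,\qquad\sum|c_i|e^{s_i}=\frac1\kappa.\tag{3.1}$$

Fix $s^*\ge5$ exceeding all the $s_i$.

LEMMA 3.1. *If $F\in\mathcal C(\varepsilon)$, $|\gamma_F(t)|\le|\gamma|+1$ and $d=\varepsilon(t)$ is sufficiently small, there is a curve $Q_t$ with $Q_t(t)=q(t)$, whose shape $\xi_t$ satisfies $|\xi_t-\gamma_F(t)|\le Cd$, and*

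$$|q(t+s)-Q_t(t+s)|\le(1+Cd)\,d\,e^sQ_t'(t+s),\qquad0\le s\le s^*.\tag{3.2}$$

PROOF. Choose $\sigma,\xi$ making the distance in (1.1) at most $d(1+d)$, and put $Q_t(t+s)=q(t)+\sigma g_\xi(s)$. At $y=q(t+s)-q(t)$ we have $1-F_u(y)=e^{-s}$. Therefore $y=\sigma g_\xi(s+e(s))$, where $|e(s)|\le(1+Cd)de^s$ for $s\le s^*$.

For $0<a<b$ the ratio $\{g_\xi(b)-g_\xi(a)\}/g_\xi(a)$ is smooth in $(\xi,a,b)$ and increasing in $\xi$. It equals $2^\xi$ at $(a,b)=(h,2h)$, and $2^{\gamma_F(t)}$ at $(h+e(h),2h+e(2h))$. For small $d$, monotonicity gives $|\xi|\le|\gamma|+2$, and smoothness then gives $|\xi-\gamma_F(t)|\le Cd$. The mean value theorem yields (3.2). □

PROPOSITION 3.2. *Let $F=F_n\in\mathcal C(\varepsilon)$, $a=a_n\to\infty$ and $b=b_n\ge a+1$. Suppose*

$$\gamma_F(a)\to\gamma,\qquad\varepsilon(a)(b-a)\to0,\qquad\int_a^b(b-r)\varepsilon(r)\,dr\to0.$$

*Then, for large $n$, the curves $Q_t$ exist for all $t\in[a,b]$, and $\xi_t\to\gamma$ uniformly. Uniformly in the same range,*

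$$\frac{|q(t)-Q_a(t)|}{Q_a'(t)}\le\frac{1+o(1)}\kappa\int_a^tw_2(t-r;\xi_a)\varepsilon(r)\,dr+C\varepsilon(a)\{1+w_2(t-a;\xi_a)\}.\tag{3.3}$$

*The same holds with $q(t+)$ in place of $q(t)$.*

PROOF. Put $\eta(t)=\varepsilon(a)(1+t-a)$, which is uniformly $o(1)$ on $[a,b]$. Whenever Lemma 3.1 applies at $t\ge a$, (3.2) and (A.5) give $|\gamma_F(t+v)-\gamma_F(t)|\le C\varepsilon(a)$ for $0\le v\le1$. By induction the lemma applies throughout $[a,b]$, and

$$\xi_t=\xi_a+O(\eta(t)).\tag{3.4}$$

Write $\sigma_t=Q_t'(t)$.

We now smooth $q$ with the Peano kernel of the functional (3.1). Let

$$B(r)=\sum c_iw_2((s_i-r)_+;\gamma)\quad(r\ge0),\qquad B(r)=0\quad(r<0).$$

By (3.1), $B(0)=B'(0+)=0$ and $\int B=1$. Thus $B$ is continuously differentiable with compact support, and $B''(r)=\sum c_ie^{-\gamma(s_i-r)}1\{0<r<s_i\}$. Put $K(r)=e^{-\gamma r}B(r)$. Then $K'''$ is a finite signed measure. Writing $\mathbf 1_s$ for the unit mass at $s$,

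$$K'''+2\gamma K''+\gamma^2K'=e^{-\gamma r}(B'''-\gamma B'')=B''(0+)\mathbf 1_0-\sum c_ie^{-\gamma s_i}\mathbf 1_{s_i}.\tag{3.5}$$

Define $\bar q(t)=\int K(r)q(t+r)\,dr$ and $m(\xi)=\int K(r)e^{\xi r}dr$, so that $m(\gamma)=1$. The function $\bar q''$ is locally absolutely continuous. For $k=1,2$, and almost everywhere for $k=3$,

$$\bar q^{(k)}(t)=\sigma_t\{m(\xi_t)\xi_t^{k-1}+\zeta_k\},\qquad\zeta_k=\frac{(-1)^k}{\sigma_t}\int(q-Q_t)(t+r)\,K^{(k)}(dr).$$

By (3.2), $\zeta_k=O(\varepsilon(t))$. So $f=\log\bar q'$ is defined on $[a,b]$, and

$$f(t)=\log\sigma_t+\log m(\xi_t)+O(\varepsilon(t)),\qquad f'(t)=\xi_t+O(\varepsilon(t)),\tag{3.6}$$

$$f''=\frac{\bar q'''}{\bar q'}-\left(\frac{\bar q''}{\bar q'}\right)^2=\frac{\zeta_3-2\xi_t\zeta_2+\xi_t^2\zeta_1}{m(\xi_t)}+O(\varepsilon^2(t)).$$

Replacing $\xi_t$ by $\gamma$ in the last expression changes it by $o(\varepsilon(t))$. By (3.5) and $q(t)=Q_t(t)$,

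$$\zeta_3-2\gamma\zeta_2+\gamma^2\zeta_1=\sigma_t^{-1}\sum c_ie^{-\gamma s_i}(q-Q_t)(t+s_i).$$

Combining this with (3.1) and (3.2), we obtain

$$|f''(t)|\le\{1+o(1)\}\varepsilon(t)/\kappa\quad\text{a.e. on }[a,b].\tag{3.7}$$

It remains to integrate. Let $M(t)=\kappa^{-1}\int_a^t(t-r)\varepsilon(r)\,dr$, which is increasing and uniformly $o(1)$. From (3.4), (3.6) and (3.7),

$$|\log\{\sigma_t/Q_a'(t)\}|\le\{1+o(1)\}M(t)+C\eta(t).$$

For $0\le v\le1$, (3.2) and (3.4) give $q(t+v)-q(t)=\sigma_t\{g_{\xi_a}(v)+O(\eta(t))\}$. Hence

$$|(q-Q_a)(t+v)-(q-Q_a)(t)|\le\{1+o(1)\}M(t)\{Q_a(t+v)-Q_a(t)\}+C\eta(t)Q_a'(t).$$

Summing over unit steps from $a$, followed by one shorter step,

$$|q(t)-Q_a(t)|\le\int_a^t[\{1+o(1)\}M(r)+C\eta(r)]Q_a'(r)\,dr+C\eta(t)Q_a'(t).$$

Taking a right limit in the last step gives the same bound for $q(t+)$. Divide by $Q_a'(t)$, noting that $Q_a'(r)/Q_a'(t)=e^{-\xi_a(t-r)}$. By Fubini's theorem the term in $M$ is the first term of (3.3). By (A.2) the others are bounded by the second. □

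If $R_n\to0$, then (2.2) shows that the proposition applies with $a=t_n$ and $b=T_n$. In the next corollary, and in Sections 4 and 6, we write $Q=Q_{t_n}$ and $\tau=\tau_{j_n}$.

COROLLARY 3.3. *Suppose $R_n\to0$, $\mu_n\ge1$ and $\mu_nS_n\to0$. Uniformly over curves $\tilde Q$ with $\Delta_\tau(\tilde Q,Q)\le\mu_n\varepsilon_n$,*

$$L_n(\tilde Q,F)\le\{1+o(1)\}R_n+C\mu_nS_n.$$

PROOF. We have $|\xi(Q)-\gamma_n|\le\delta_n+C\varepsilon_n=o(1/z_n)$, so (A.1) allows us to replace $\xi(Q)$ by $\gamma_n$ in the $w_k$. Since $\mu_n\varepsilon_nz_n\to0$, (A.2) and (A.4) give $\tilde Q'/Q'\to1$ and $|\tilde Q-Q|/Q'\le C\mu_nS_n$ uniformly on $[\tau,T_n]$.

If $\Lambda(x)=t\in[\log(n/2),T_n]$, then $q(t)\le x\le q(t+)$. By (3.3), $x=\tilde Q(t)+v\tilde Q'(t)$ with

$$|v|\le\{1+o(1)\}R_n+C\mu_nS_n=o(1).$$

Finally, $\tilde Q^{-1}(x)-t=g^{-1}_{\xi(\tilde Q)}(v)=v\{1+o(1)\}$. □

## 4. Upper bounds

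Assume $R_n\to0$. Put $U_j=\Lambda(X_{(2^j)})-\tau_j$, so that $X_{(2^j)}=q(\tau_j+U_j)$ almost surely. Let $j\le j_n$ and $0<y\le1$. If $|U_j|>y$, then the number of exceedances of one of $q(\tau_j\pm y)$ differs from its mean $2^je^{\mp y}$ by at least $2^{j-1}y$. Chernoff's bound gives an absolute constant $c_1>0$ with

$$P\{|U_j|>y\}\le2\exp(-c_12^jy^2).\tag{4.1}$$

Now let $2\le j\le j_n$, $t\ge t_n$ and $\tau_j-2\le t\le\tau_j-1$. Provided the maximum below is sufficiently small, (3.2) and (A.5) give

$$\Delta_{\tau_j}(P_j,Q_t)\le C\Big(\varepsilon_n+\max_{j-2\le i\le j}|U_i|\Big).\tag{4.2}$$

In particular $\Delta_\tau(P_{j_n},Q)=O_p(\varepsilon_n)$.

LEMMA 4.1. *If $\gamma\ge0$, then also $\Delta_\tau(\hat Q_{j_n},Q)=O_p(\varepsilon_n)$.*

PROOF. Let $N=2^{j_n}$ and $a=\Lambda(X_{(N)})$. By (4.1) it suffices to condition on a sequence of values $a=\tau+O(\varepsilon_n)$. The excesses are then distributed as $q(a+E_i)-q(a)$, $i<N$, with $E_i$ independent standard exponentials. With probability tending to 1, all $E_i\le2\log N$.

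Apply Proposition 3.2 on $[a,a+2\log N]$, and write $\xi=\xi_a$ and $\sigma=\sigma_a$. Since $\xi\to\gamma\ge0$, the excesses equal $\sigma g_\xi(V_i)$, where

$$|V_i-E_i|\le C\varepsilon_ne^{E_i/8}=o(1).$$

At scale $\sigma(1+\psi_1)$ and shape $\xi+\psi_2$, the log likelihood of an excess $\sigma g_\xi(v)$ is, up to a constant,

$$l(\psi;v)=-\log(1+\psi_1)-(1+\xi+\psi_2)\int_0^v\frac{dr}{1+\psi_1w_0(r;\xi)+\psi_2w_1(r;\xi)}.$$

For $|\psi|\le N^{-1/3}$ and $v\le3\log N$, the denominator tends to 1 uniformly. On that set the $\psi$-derivatives of $l$ of order at most three, and their first $v$-derivatives, are bounded by $Ce^{v/8}$.

With $E_i$ in place of $V_i$ the model is exact. The average score at $\psi=0$ is then $O_p(N^{-1/2})$, and the average Hessian tends in probability to minus the GPD information matrix at $\gamma$. That matrix is positive definite [Smith (1987a), Section 2]. Restoring the $V_i$ changes both averages by at most $C\varepsilon_nN^{-1}\sum e^{E_i/4}=O_p(\varepsilon_n)$. The bound on third derivatives makes the convergence of the Hessian uniform on $|\psi|\le N^{-1/3}$.

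With probability tending to 1, the log likelihood is therefore strictly concave on this ball and has exactly one local maximum there, at $\hat\psi=O_p(\varepsilon_n)$. Now $a-\tau=O(\varepsilon_n)$, and $\Delta_a(Q_a,Q)=O(\varepsilon_n)$ by (3.2) and (A.5). So the curve given by $\hat\psi$ is within $O_p(\varepsilon_n)$ of both $Q$ and $P_{j_n}$. The distance from $P_{j_n}$ to any other local maximum is at least a constant times $N^{-1/3}$. Hence this curve is $\hat Q_{j_n}$ with probability tending to 1. □

Corollary 3.3 now gives

$$L_n\le\{1+o(1)\}R_n+O_p(S_n)$$

for $P_{j_n}$ when $\gamma>-\frac12$, and for $\hat Q_{j_n}$ when $\gamma\ge0$. With (2.2) and (2.3), this proves Theorem 2.1(b) and the upper bound in Theorem 2.2.

## 5. Lower bounds

We use a two-point argument of the kind familiar in optimal recovery [Donoho (1994)]. The first lemma is a form of the penultimate approximation, for which see Cohen (1982), Smith (1987b) and Worms (2002). We need it uniformly and with a constant.

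Suppose $q$ is $C^1$ on $[t,\infty)$ with $q'>0$, and $Q$ is a curve of shape $\xi$ with $Q(t)=q(t)=u$. Put $D(s)=\log\{q'(t+s)/Q'(t+s)\}$, and define $e(s)$ by $q(t+s)=Q(t+s+e(s))$. Then

$$g_\xi(e(s))=\int_0^se^{-\xi(s-r)}\{e^{D(r)}-1\}\,dr,\qquad1+e'(s)=e^{D(s)-\xi e(s)}.\tag{5.1}$$

In particular $e(s)$ exists as long as the integral is small.

LEMMA 5.1. *Let $\xi$ lie in a compact subset of $(-\frac12,\infty)$, and let $|D(s)|\le d(1+s)^2$ for $s\ge0$. Then the Kolmogorov and Hellinger distances between $F_u$ and $G(\cdot\,;Q'(t),\xi)$ are at most $Cd$. As $d\to0$, the Kolmogorov distance equals*

$$\sup_{s\ge0}e^{-s}\left|\int_0^se^{-\xi(s-r)}D(r)\,dr\right|+o(d).$$

PROOF. We may assume $d$ is small. Choose $\beta\in(0,\frac12)$ with $-\beta$ below the compact set, and let $s_d=2\log(1/d)$. On $[0,s_d]$ we have $D=o(1)$, and (5.1) gives

$$|e(s)|+|e'(s)|\le Cde^{\beta s}\le Cd^{1-2\beta}.$$

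At $q(t+s)-u$ the two survival functions are $e^{-s}$ and $e^{-s-e(s)}$, and the ratio of the densities is $\{1+e'(s)\}e^{-e(s)}$. Both distributions put mass $O(d^2)$ beyond $q(t+s_d)-u$. So the squared Hellinger distance is at most

$$Cd^2\int_0^\infty e^{(2\beta-1)s}ds+O(d^2).$$

Linearising (5.1) and $e^{-e(s)}-1$ on $[0,s_d]$ gives the assertions about the Kolmogorov distance. □

Suppose now that $\xi(\cdot)=q''/q'$ is absolutely continuous. The *tangent curve* at $t$ has the same value, slope and shape as $q$ there, and for it

$$D(s)=\int_0^s(s-r)\xi'(t+r)\,dr.\tag{5.2}$$

Thus both distances are at most $C\sup_{r\ge t}|\xi'(r)|$.

A sharper bound holds when the drift is nearly constant. Suppose that, along some sequence, $d\to0$, $\xi(t)\to\gamma$, $|\xi'|\le d$ on $[t,\infty)$, and $\xi'(t+r)/d\to\theta'$ locally uniformly in $r\ge0$. Add $\theta'd(\alpha_1+\alpha_2s)$ to the log slope of the tangent curve, with $\alpha_1,\alpha_2$ optimal in (2.1). The integral in the lemma, divided by $d$, then converges locally uniformly to $\theta'(w_3-\alpha_1w_1-\alpha_2w_2)$, and it is bounded by $Ce^{\beta s}$. Hence

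$$d_F(t)\le\{|\theta'|\kappa+o(1)\}\,d.\tag{5.3}$$

*The alternatives.* Assume $R_n\to0$. Let $F_0$ be the GPD with shape $\gamma_n$, for which $\xi_0'=0$ and $\theta=0$. For Theorem 2.1(c), let it instead be the given regular distribution.

Let $\chi$ vanish outside $[t_n+\ell,T_n+\ell]$, equal 1 on $[t_n+2\ell,T_n]$, and be linear on the two remaining intervals. Define $F_\pm$ by taking $q_\pm=q_0$ up to $t_n+\ell$, and continuing with the same value, slope and shape according to

$$\xi_\pm'=(1-\chi)\xi_0'\pm\omega\chi\varepsilon/\kappa.$$

There are two cases.

- *Case* I (Theorem 2.1). Here $\omega\in(0,1)$ is arbitrary, and $\ell\to\infty$ so slowly that $\ell=o(z_n)$ and $\ell S_n=o(R_n)$. This is possible by (2.3).
- *Case* II (Theorem 2.2). Here $\ell=2$ and $\omega$ is a small constant.

In both cases $\gamma_{F_\pm}(t_n)=\gamma_n$ and $|\xi_\pm-\xi_0|\le C\varepsilon_nz_n\to0$.

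*Closeness.* The three distributions agree below $q_0(t_n+\ell)$, have mass $e^{-t_n-\ell}$ above it, and share the tangent curve there. By Lemma 5.1, with $H$ the Hellinger distance,

$$nH^2(F_\pm,F_0)\le Ce^{-\ell},\qquad\sup_x|F_\pm(x)-F_0(x)|\le Ce^{-t_n-\ell}\varepsilon_n.\tag{5.4}$$

In Case I the total variation distances between the three laws of the sample therefore tend to 0. In Case II the first bound is $C\omega^2$, and we choose $\omega$ so that these distances are at most $\frac12$.

*Membership of $\mathcal F_n$.* In Case II, $|\xi_\pm'(r)|\le\omega\varepsilon(t)/\kappa$ for all $r\ge t>0$. Hence $d_{F_\pm}\le C\omega\varepsilon\le\varepsilon$ for small $\omega$.

In Case I, first take $t<t_n$. By (5.4),

$$d_{F_\pm}(t)\le d_{F_0}(t)+Ce^{-\ell}\varepsilon(t),$$

which is at most $\varepsilon(t)$ for large $n$ because $\sup d_{F_0}/\varepsilon<1$.

Next take any sequence $t\ge t_n$, and pass to a subsequence on which $\chi(t)\to\chi_0$. Since $|\chi'|\le1/\ell$ and $\varepsilon$ is slow, (5.3) applies with $d=\varepsilon(t)/\kappa$ and $\theta'=(1-\chi_0)\theta\pm\chi_0\omega$. As $|\theta'|\le\max(|\theta|,\omega)<1$, we have $d_{F_\pm}(t)\le\varepsilon(t)$ eventually. Thus $F_\pm\in\mathcal F_n$ for large $n$.

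*Separation.* Fix $0<c<h$ and let $x_n=q_0(T_n-c)$. Apply (5.1) and (5.2) to each $F_i$, $i\in\{0,+,-\}$, using the common tangent curve at $t_n$. Its shape is $\gamma_n+O(\varepsilon_n)$. By (2.2), $D_i\to0$ uniformly on $[0,z_n]$. Uniformly on that interval, therefore,

$$e_i(s)=\int_0^sw_2(s-r;\gamma_n)\xi_i'(t_n+r)\,dr+o(R_n)=O(R_n),\qquad e_i'(s)=o(1).$$

We have $\Lambda_i(x_n)=t_n+v_i$, where $v_0=z_n-c$ and $v_i+e_i(v_i)$ does not depend on $i$. Thus $v_\pm-v_0=e_0(v_0)-e_\pm(v_0)+o(R_n)$, that is,

$$\Lambda_\pm(x_n)-\Lambda_0(x_n)=(\theta\mp\omega)R_n'+o(R_n),\tag{5.5}$$

where

$$R_n'=\frac1\kappa\int_{t_n}^{T_n-c}w_2(T_n-c-t;\gamma_n)\chi(t)\varepsilon(t)\,dt.$$

Monotonicity of $w_2$ and $\varepsilon$ gives $0\le R_n-R_n'\le(2\ell+c)S_n/\kappa$. In Case I, then, $R_n'\sim R_n$. In Case II the interval $[t_n+4,t_n+5]$ shows that $S_n=O(R_n')$, so $R_n=O(R_n')$.

PROOF OF THEOREM 2.1(a) AND (c). By (5.5), $1-F_\pm(x_n)\sim e^cp_n$, so $x_n$ enters the loss under both alternatives. For every estimator and every sample,

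$$L_n(\hat F,F_+)+L_n(\hat F,F_-)\ge2\omega R_n'+o(R_n).\tag{5.6}$$

In Case I the two sample laws merge in total variation. So the sum of the two truncated risks is at least $2\omega-o(1)$. If $\omega>1-\eta$, the sum of the two probabilities of $L_n>(1-\eta)R_n$ is at least $1-o(1)$. Letting $\omega\uparrow1$ and using part (b) proves (a).

If $\hat F$ satisfies (2.4), then with $F_0$-probability tending to 1 the value $\hat\Lambda(x_n)=-\log\{1-\hat F(x_n)\}$ is within $(1+\eta)R_n$ of both $\Lambda_\pm(x_n)$. By (5.5),

$$|\hat\Lambda(x_n)-\Lambda_0(x_n)-\theta R_n|\le\{1+\eta-\omega+o(1)\}R_n.$$

Letting $\eta\downarrow0$ and $\omega\uparrow1$ proves (c). □

PROOF OF THEOREM 2.2. When $R_n\to0$, the lower bound follows from (5.6) in Case II. Only the necessity of $R_n\to0$ remains.

Suppose that some estimator is uniformly consistent, so that $\sup_{\mathcal F_n}P_F\{L_n>a_n\}\to0$ for some positive $a_n\to0$. Suppose also that $R_n$ is bounded away from 0 along a subsequence. Regard $R_n=R_n(p)$ as a continuous function of $p$. For some $\beta<\frac12$,

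$$R_n(1/n)\le C\varepsilon_nw_3(\log N_n;\gamma_n)=O(\varepsilon_nN_n^\beta)\to0.$$

Along the subsequence we can therefore choose $p_n'\in[p_n,1/n]$ with $R_n(p_n')=\max\{R_n(1/n),a_n^{1/2}\}$. The loss for $p_n'$ is no larger than that for $p_n$. This contradicts the lower bound for $p_n'$. □

## 6. Choice of threshold

The level $j_n$ depends on $\varepsilon$. We replace it by a rule which lowers the threshold for as long as the estimated shape remains stable. This is Lepski's (1990) principle. It was applied to Hill's estimator by Drees and Kaufmann (1998), who also considered slowly varying remainders.

Here $F$ denotes the average of the marginal distribution functions of $X_1,\dots,X_n$. We assume one of the following.

**D1.** The observations are independent. In this case put $\lambda_j=\log j$.

**D2.** For a fixed $V<\infty$, which need not be known, $\operatorname{Var}\#\{i:X_i>x\}\le Vn\{1-F(x)\}$ for all $x$. In this case put $\lambda_j=j^{2/3}$.

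Condition D2 holds, for example, for $m$-dependent sequences and for stationary sequences with summable maximal correlations. It permits clustering of extremes.

Let $\eta_j=\lambda_j2^{-j/2}$, and choose a starting level $j_0=j_0(n)\to\infty$. Let $J$ be the largest $j\ge j_0$ with $2^j\le n$ such that

$$|\xi(P_i)-\xi(P_{i-1})|\le\eta_i\quad\text{for all }j_0<i\le j.\tag{6.1}$$

A comparison fails if ties leave either curve undefined. Let $J^*$ be the largest $j\in[j_0,J]$ with $\Delta_{\tau_j}(\hat Q_j,P_j)\le\eta_j$, or $j_0$ if there is none.

THEOREM 6.1. *Assume* D1 *or* D2. *Let $\varepsilon$ be any envelope, $\gamma>-\frac12$, $R_n\to0$, and $j_0\le j_n$ for large $n$.*

(a) *If $\lambda_{j_n}S_n\to0$, then with probability tending to 1, uniformly over $F\in\mathcal F_n$,*

$$L_n(P_J,F)\le\{1+o(1)\}R_n+C\lambda_{j_n}S_n.$$

*For i.i.d. observations and $\gamma\ge0$, the same holds for $\hat Q_{J^*}$.*

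(b) *Suppose that $\varepsilon$ is slow and*

$$\liminf_{t\to\infty}\frac{\varepsilon(t+\log\{1/\varepsilon(t)\})}{\varepsilon(t)}>0,\qquad\liminf_{n\to\infty}\gamma_n\log(1/\varepsilon_n)>-\infty.\tag{6.2}$$

*Then $P_J$ attains the exact bound* (2.4). *For i.i.d. observations, so does $\hat Q_{J^*}$.*

REMARK. The rule does not use $\varepsilon$, $\gamma_n$ or $p_n$, except that it must start with $2^{j_0}\le N_n/e$. Now $N_n\ge\min\{n^{1/2},\varepsilon^{-2}(\frac12\log n)\}$. So the single choice $2^{j_0}\asymp\log\log n$ serves for all envelopes which are $O(1/\log t)$, and a suitable $j_0$ exists for any other prescribed majorant tending to 0. The first part of (6.2) is akin to condition (9.4a) of Smith (1987a). It holds whenever $\varepsilon$ is regularly varying in $t$.

PROOF. Under D1, (4.1) remains valid. Under D2, Chebyshev's inequality replaces its right side by $CV/(2^jy^2)$. In either case, for fixed $c>0$, the resulting bounds on $P\{|U_i|>c\eta_i\}$ are summable in $i$. Since $j_0\to\infty$, the event

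$$|U_i|\le c\eta_i\quad\text{for all }j_0-2\le i\le j_n$$

has probability tending to 1. We work on this event.

For $j_0<i\le j_n$, apply (4.2) to both $P_i$ and $P_{i-1}$, with $t=\tau_i-1$. Since $\varepsilon_n\le2^{-i/2}$,

$$|\xi(P_i)-\xi(P_{i-1})|\le C(c\eta_i+2^{-i/2}).$$

This is at most $\eta_i$ if $c$ is small and $n$ large. Hence $J\ge j_n$. Also $\Delta_\tau(P_{j_n},Q)\le C\eta_{j_n}$ by (4.2).

Now let $j_n<j\le J$. The curves $P_j$ and $P_{j-1}$ agree at $\tau_{j-1}$ and $\tau_{j-2}$, so their slopes agree somewhere between these points. The log ratio of their slopes is affine, with gradient at most $\eta_j$ in modulus. Thus

$$\Delta_{\tau_{j-1}}(P_j,P_{j-1})\le\eta_j.$$

By (6.1) all these shapes are within $o(1)$ of $\gamma$, and so exceed $-\beta$ for a fixed $\beta\in(0,\frac12)$.

Take any $j'\in[j_n,J]$ and any curve $\tilde Q$ with $\Delta_{\tau_{j'}}(\tilde Q,P_{j'})\le\eta_{j'}$. Carry each discrepancy forward to $\tau$ by (A.4), and add them by (A.6). Since $\lambda_{j_n+m}\le(1+m)\lambda_{j_n}$ and $\beta<\frac12$,

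$$\Delta_\tau(\tilde Q,Q)\le C\sum_{m\ge0}\eta_{j_n+m}(1+m)^22^{\beta m}\le C\lambda_{j_n}\varepsilon_n.$$

Corollary 3.3 with $\tilde Q=P_J$ proves the first part of (a). For i.i.d. observations and $\gamma\ge0$, Lemma 4.1 gives

$$\Delta_\tau(\hat Q_{j_n},P_{j_n})=O_p(\varepsilon_n)=o_p(\eta_{j_n}).$$

So $J^*\ge j_n$ with probability tending to 1, and we may take $\tilde Q=\hat Q_{J^*}$.

For (b), note that (6.2) forces $\gamma\ge0$. Restrict (1.3) to $0\le t-t_n\le\log(1/\varepsilon_n)$, an interval of length at most $z_n/2$. By (6.2) and (A.3), $S_n\log(1/\varepsilon_n)=O(R_n)$. Since $\lambda_{j_n}=o\{\log(1/\varepsilon_n)\}$, we have $\lambda_{j_n}S_n=o(R_n)$, and (a) applies. □

I.i.d. observations satisfy D2 with $V=1$, so the lower bound of Theorem 2.1 applies to these wider models. Under the conditions of part (b), neither ignorance of $\varepsilon$ nor dependence of this kind changes the minimax constant.

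## 7. Discussion and examples

Suppose $\varepsilon$ is asymptotically constant on $[t_n,T_n]$. Then $R_n\sim\varepsilon_nw_3(z_n;\gamma_n)/\kappa$, so

$$R_n\sim\frac{\varepsilon_nz_n^3}{6\kappa(0)}\quad(\gamma_nz_n\to0),\qquad R_n\sim\frac{\varepsilon_nz_n^2}{2\gamma\kappa(\gamma)}\quad(\gamma>0).$$

For a power envelope $\varepsilon(t)=e^{-\rho t}$, $\rho>0$, we have instead $R_n\asymp S_n$. When $\gamma>0$, the condition $R_n\to0$ is then $z_n=o(N_n^{1/2})$. This is the limit on extrapolation that Smith (1987a), equation (8.7), found for his estimator. Theorem 2.2 shows that it binds every estimator over $\mathcal F_n$.

The familiar distributions in the Gumbel domain have $\xi_0'(t)\sim At^{-a}$, with the following values.

| Distribution | $a$ | $A$ |
|---|---|---|
| Normal | $2$ | $1/2$ |
| Weibull, shape $\nu\ne1$ | $2$ | $1-1/\nu$ |
| Standard lognormal | $3/2$ | $-2^{-3/2}$ |
| Gamma, shape $\nu\ne1$ | $3$ | $2(\nu-1)$ |

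Take $\varepsilon(t)=\min\{1,A'(t-t_0)_+^{-a}\}$ with any $A'>\kappa(0)|A|$. Each distribution is regular for large $t_0$. This follows from (5.3) and the general bound $d_F\le\frac12$, which is obtained by matching medians. Condition (6.2) also holds.

By Theorems 2.1(c) and 6.1, when $n\{1-F_0(x_n)\}$ is a constant in $(1,2)$, the data-driven likelihood estimator satisfies

$$\log\frac{1-\hat F(x_n)}{1-F_0(x_n)}=-\left\{\tfrac43Aa^3+o_p(1)\right\}\frac{(\log\log n)^3}{(\log n)^a}.$$

So does every other estimator satisfying (2.4). For the normal distribution the coefficient is $-16/3$. In these examples $\gamma_n=O(t_n^{1-a})$, and Theorem 2.2 shows that uniformly consistent estimation over $\mathcal F_n$ is possible exactly when

$$\log\{1/(np_n)\}=o\{(\log n)^{a/3}\}.$$

Knowing that $F$ lies in the Gumbel domain would not reduce the bound here. When $R_n\to0$ we have $z_n=o(t_n)$, so the difference $\xi_\pm-\xi_0$ remaining at $T_n+\ell$ is $o(\int_{T_n+\ell}^\infty\varepsilon)$. It can be removed by adding a term $o(\varepsilon)$ to $\xi_\pm'$ beyond that point. The proof in Section 5 is unaffected, and the alternatives then satisfy von Mises' condition with limit 0.

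Equation (5.5) also gives the price of bias correction. If an estimator has log relative error $o_p(R_n)$ at $x_n$ under a regular $F_0$, then its error is at least $\{\omega+|\theta|-o_p(1)\}R_n$ under one of $F_\pm$. Near the boundary of the class this is almost twice the minimax error.

## 8. Concluding remarks

For a slowly varying bound on the approximation error and a nonnegative limiting shape, the generalised Pareto fit is asymptotically minimax wherever consistent extrapolation is possible. Under (6.2), a stability rule for the threshold preserves this. An improvement in the worst case requires information beyond (1.1), such as smoothness of the drift $\xi'$.

The results are of first order. In the examples with $p_n=1/n$, the ratio $S_n/R_n$ decreases only like $1/\log\log n$, so the constants should not be read as finite-sample approximations. We have not found the exact constant for power envelopes or for $-\frac12<\gamma<0$. We have not treated $\gamma\le-\frac12$, or the likelihood estimator under dependence.

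## APPENDIX

**Elementary properties of curves.** Shapes range over a bounded set, on which $C$ may depend, and $\xi^-=\max(-\xi,0)$. For $k\ge1$,

$$w_k(s;\xi)=\int_0^se^{-\xi(s-r)}\frac{r^{k-1}}{(k-1)!}\,dr.$$

We have

$$|\log\{w_k(s;\xi)/w_k(s;\xi')\}|\le|\xi-\xi'|s,\tag{A.1}$$

$$1+s+w_0(s)+w_1(s)\le Cw_2(z),\qquad0\le s\le z,\ z\ge1,\tag{A.2}$$

$$w_2(z-r)\ge(1-r/z)^2e^{-\xi^-r}w_2(z),\qquad0\le r\le z.\tag{A.3}$$

The first is immediate. For (A.2), convexity gives $w_2(z)\ge zw_2(1)$, and splitting the integrals at $r=1$ gives $w_0(z)\le Cw_2(z)$ and $w_1(z)\le w_2(z)+Cw_0(z)$. For (A.3), use $w_2(s)=s^2\int_0^1(1-v)e^{-\xi sv}dv$.

For two curves, $\log(P'/Q')$ is affine with gradient $\xi(P)-\xi(Q)$. If $\Delta_t(P,Q)\le\eta$, $s\ge0$ and $\eta(1+s)\le1$, then integration gives

$$\left|\log\frac{P'(t+s)}{Q'(t+s)}\right|\le\eta(1+s),\qquad\frac{|P(t+s)-Q(t+s)|}{Q'(t+s)}\le2\eta\sum_{k=0}^2w_k(s;\xi(Q)).\tag{A.4}$$

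Similarly, a bounded move of $t$ in either direction changes a small $\Delta_t$ by at most a constant factor.

A curve is a smooth function of its values at $t$, $t+h$ and $t+2h$. Hence, for small $\eta$,

$$\max_{i=0,1,2}|(P-Q)(t+ih)|\le\eta Q'(t)\quad\text{implies}\quad\Delta_t(P,Q)\le C\eta.\tag{A.5}$$

Finally, if the sum below is at most $\frac12$, all the slopes at $t$ are within a factor 2 of one another. Therefore

$$\Delta_t(Q^0,Q^m)\le2\sum_{i=1}^m\Delta_t(Q^{i-1},Q^i),\tag{A.6}$$

where the arguments of any term may be taken in either order.

## REFERENCES

ALBERT, C., DUTFOY, A. and GIRARD, S. (2020). Asymptotic behavior of the extrapolation error associated with the estimation of extreme quantiles. *Extremes* **23** 349–380.

BALKEMA, A. A. and DE HAAN, L. (1974). Residual life time at great age. *Ann. Probab.* **2** 792–804.

BELZILE, L. R. and DAVISON, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

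BOUCHERON, S. and THOMAS, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Statist.* **9** 2751–2792.

CARPENTIER, A. and KIM, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25** 1133–1144.

CHENEY, E. W. (1966). *Introduction to Approximation Theory.* McGraw-Hill, New York.

COHEN, J. P. (1982). Convergence rates for the ultimate and penultimate approximations in extreme-value theory. *Adv. in Appl. Probab.* **14** 833–854.

DE HAAN, L. and FERREIRA, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

DE VALK, C. (2016). Approximation of high quantiles from intermediate quantiles. *Extremes* **19** 661–686.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DREES, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.* **26** 434–448.

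DREES, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29** 266–294.

DREES, H. and KAUFMANN, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* **75** 149–172.

FERREIRA, A., DE HAAN, L. and PENG, L. (2003). On optimising the estimation of high quantiles of a probability distribution. *Statistics* **37** 401–434.

GRAMA, I. and SPOKOINY, V. (2008). Statistics of extremes by oracle estimation. *Ann. Statist.* **36** 1619–1648.

HALL, P. and WELSH, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

HALL, P. and WELSH, A. H. (1985). Adaptive estimates of parameters of regular variation. *Ann. Statist.* **13** 331–341.

LEDERER, J., SABOURIN, A. and TAHERI, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

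LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

NOVAK, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli* **20** 979–989.

PICKANDS, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* **3** 119–131.

SMITH, R. L. (1987a). Estimating tails of probability distributions. *Ann. Statist.* **15** 1174–1207.

SMITH, R. L. (1987b). Approximations in extreme value theory. Technical report, Center for Stochastic Processes, Univ. North Carolina.

WORMS, R. (2002). Penultimate approximation for the distribution of the excesses. *ESAIM Probab. Statist.* **6** 21–31.
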